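# Variable importance in survival analysis: a short proof of asymptotic linearity and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance of features for predicting a right-censored event time can be estimated by cross-fitted, debiased machine learning. Wolock, Gilbert, Simon and Carone used empirical process theory to show that their estimator is asymptotically linear and efficient. We give an elementary proof. One integration by parts shows that each observation enters the estimator as a signed measure of bounded total variation. On each fold, the numerator and denominator of the estimator are therefore ordinary V-statistics with bounded kernels. Asymptotic linearity, doubly robust consistency and the efficient influence function then follow from the binomial theorem. Two of the original remainder assumptions prove unnecessary. The printed theorem omits a hypothesis and a factor that its proof uses. We restore both, and show that the statement is false if either is left out.

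## 1. Introduction

The importance of a group of features can be defined as the performance that the best possible prediction function loses when those features are withheld (Williamson et al., 2023). When the outcome is right-censored, performance cannot be estimated by a simple sample average, and the event and censoring distributions must be learned along the way. Wolock, Gilbert, Simon and Carone (2023), hereafter WGSC, treated this problem for a class of measures containing the AUC, Brier score, survival time mean squared error and C-index. Their main result, Theorem 4, states that their cross-fitted estimator is asymptotically linear and nonparametric efficient.

Their proof, the only one we know, studies a debiased joint distribution function as a stochastic process. Entropy bounds and a maximal inequality give a uniform expansion of this process. Multivariate integration by parts carries the expansion over to the predictiveness measure, and a separate U-statistic argument accounts for the estimated prediction function. Efficiency requires a further calculation with the Hadamard derivative of the product integral.

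Our ingredients have precedents. The transformation applied to each observation is the doubly robust one of van der Laan and Robins (2003) and Rubin and van der Laan (2007). The formula for its bias appears in Westling et al. (2021) and in WGSC. Censoring corrections for U-statistics were developed by Datta et al. (2010) and Fang and Li (2026), and Leman et al. (2026) bound doubly robust kernels through signed measures in a problem without censoring. Conditioning on the training folds is standard (Chernozhukov et al., 2018), also for U-statistics (Escanciano and Terschuur, 2022). The V-statistic kernel that we use is defined in WGSC, where it serves only to control one remainder term. Our efficiency argument is in the spirit of the exact identities of van der Laan (1995); see Chen et al. (2026) on the general link between orthogonality and pathwise differentiability.

In this paper we show that the analysis of the process can be dispensed with. Specifically, we:

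(i) obtain asymptotic linearity and consistency from a single V-statistic expansion, without entropy bounds, maximal inequalities or weak convergence of processes;

(ii) obtain the efficient influence function from the same expansion, without differentiating a hazard or a product integral;

(iii) remove two assumptions of WGSC, including their rate condition on the product of the errors in the prediction function and in the nuisance functions.

No lemma of WGSC is assumed. Conditions are numbered as in their arXiv version, to which all our comments refer.

## 2. Problem setup

### 2.1. Data structure and notation

Let $X\in\mathcal X\subset\mathbb R^p$ be a covariate vector, and let $T,C\in(0,\infty)$ be event and censoring times. The data are $n$ independent copies of $Z=(X,Y,\Delta)\sim P_0$, where $Y=T\wedge C$ and $\Delta=1(T\le C)$. The model for $P_0$ is nonparametric.

**Condition 1.** Given $X$, the times $T$ and $C$ are independent.

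Fix a horizon $\tau$ and merge all later times into one point, so that time ranges over $\mathcal T=(0,\tau]\cup\{\infty\}$. For a signed measure $\alpha$, let $\|\alpha\|$ be its total variation norm, and on $\mathcal T$ write $\alpha(t)=\alpha((0,t])$. The unit mass at $u$ is $D_u$, and $P^mg$ is the integral of $g$ against the $m$-fold product of $P$. All functions are jointly measurable.

A conditional event distribution $F(\cdot\mid x)$ has survival function $S=1-F$ and hazard $L(du\mid x)=F(du\mid x)/S(u^-\mid x)$. If $S$ reaches zero, we give $L$ a unit atom at the first zero and no mass afterwards, and we read $0/0$ as $1$ in ratios $S(t)/S(u)$. Censoring survival functions $G$ are left-continuous with $G(0\mid x)=1$. The true one is $G_0(u\mid x)=\mathrm{pr}(C\ge u\mid X=x)$.

An observed data distribution $P$ determines a covariate distribution $Q_P$ and an event distribution $F_P$, whose hazard satisfies
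$$
P(Y\in du,\Delta=1\mid X=x)=P(Y\ge u\mid X=x)\,L_P(du\mid x). \tag{1}
$$
Put $H_P(dx,dt)=Q_P(dx)F_P(dt\mid x)$. The subscript $0$ stands for $P_0$.

### 2.2. Predictiveness and variable importance

Let $\mathcal F$ be a class of prediction functions $f:\mathcal X\to\mathcal Y$, with norm $\|\cdot\|_{\mathcal F}$. Given symmetric kernels $\omega$ and $\theta$ of degree $m\ge1$, the predictiveness of $f$ is $V(f,H)=V_1(f,H)/V_2(H)$, where
$$
V_1(f,H)=\int\omega[\{f(x_1),t_1\},\dots,\{f(x_m),t_m\}]\prod_{j=1}^mH(dx_j,dt_j),
$$
and $V_2(H)$ is the same integral with $\theta(t_1,\dots,t_m)$ as integrand.

**Condition 2.** (a) Almost surely, $\mathrm{pr}(C>\tau\mid X)>0$. (b) Both kernels are constant on $(\tau,\infty)$ in each time argument.

Conditions 1 and 2 are assumed throughout. They give
$$
P_0(Y\ge u\mid x)=S_0(u^-\mid x)G_0(u\mid x),\qquad P_0(Y\in du,\Delta=1\mid x)=G_0(u\mid x)F_0(du\mid x),
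$$
with $F_0$ equal to the conditional law of $T$ on $\mathcal T$.

Let $f_P$ maximize $V(\cdot,H_P)$ over $\mathcal F$. The target is $v_0=v_{0,1}/v_{0,2}$, where $v_{0,1}=V_1(f_0,H_0)$ and $v_{0,2}=V_2(H_0)\ne0$. Variable importance is the difference between $v_0$ and its analogue for functions that ignore the features of interest. The results below apply to each term of this difference.

## 3. Estimation and inference

### 3.1. Overview

For $z=(x,y,\delta)$ and $t\le\tau$, suppressing $x$ on the right, define
$$
\pi_{S,G}(z,t)=F(t)+\frac{S(t)}{S(y)}\frac{\delta\,1(y\le t)}{G(y)}-\int_{(0,t\wedge y]}\frac{S(t)}{S(u)}\frac{L(du)}{G(u)}, \tag{2}
$$
and place the remaining mass $1-\pi_{S,G}(z,\tau)$ at $\infty$. This is $F-\chi$ in the notation of WGSC. If $y>\tau$, replacing $(y,\delta)$ by $(\tau,0)$ leaves (2) unchanged, and we always make this replacement.

Split the indices, independently of the data, into a fixed number $K$ of folds $\mathcal I_k$ with sizes $n_k$, where $n_k/n\to1/K$ in probability. Let $\mathbb P_{n,k}$ be the empirical measure of fold $k$, and $\mathbb P_n$ that of the whole sample. Compute $f_{n,k}$, $S_{n,k}$ and $G_{n,k}$ from the other folds, and write $\pi_{n,k}=\pi_{S_{n,k},G_{n,k}}$ and $\pi_0=\pi_{S_0,G_0}$. The estimator of WGSC is
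$$
v_n^*=\frac{\sum_kV_1(f_{n,k},H^*_{n,k})}{\sum_kV_2(H^*_{n,k})},\qquad
H^*_{n,k}(dx,dt)=\frac1{n_k}\sum_{i\in\mathcal I_k}D_{X_i}(dx)\,\pi_{n,k}(Z_i,dt).
$$

Our proof rests on another form of (2). Let $F^c$ be $F$ conditioned on $(c,\infty]$, with $F^c=D_\infty$ if $S(c)=0$. Let $\nu$ be the positive measure with $\nu([0,u))=1/G(u)-1$. Lemma 1 shows that
$$
\pi_{S,G}(z,\cdot)=\frac{\delta D_y+(1-\delta)F^y}{G(y)}-\int_{[0,y)}F^c\,\nu(dc). \tag{3}
$$
This is a difference of positive measures with masses $1/G(y)$ and $1/G(y)-1$. Its total variation is thus at most $2/G(\tau)$, whatever $S$ may be.

### 3.2. Efficiency

Let $\omega_{0,1}(x,t)$ be the kernel $\omega$, evaluated at $f_0$, with its last $m-1$ arguments integrated against $H_0$. Set
$$
\phi_{\omega,0}(z)=m\left\{\int\omega_{0,1}(x,t)\,\pi_0(z,dt)-v_{0,1}\right\},
$$
and define $\phi_{\theta,0}$ likewise from $\theta$ and $v_{0,2}$. Conditions 3–12 are listed in Appendix 1, and all proofs are in the Supplementary Material below.

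**Theorem 1 (efficient influence function).** *Let $\omega$ and $\theta$ be bounded, let $G_0(\tau\mid X)\ge1/\eta$ almost surely for some finite $\eta$, and assume Condition 3. Then $P\mapsto V(f_P,H_P)$ is pathwise differentiable at $P_0$, and its nonparametric efficient influence function is*
$$
\phi_0=(\phi_{\omega,0}-v_0\phi_{\theta,0})/v_{0,2}.
$$

### 3.3. Large-sample behavior

**Theorem 2 (doubly robust consistency).** *Under Conditions 4–8, $v_n^*\to v_0$ in probability.*

**Theorem 3 (asymptotic linearity).** *Assume Conditions 4, 5 and 8–12, with $S_\infty=S_0$ and $G_\infty=G_0$. Then*
$$
v_n^*-v_0=\frac1n\sum_{i=1}^n\phi_0(Z_i)+o_P(n^{-1/2}).
$$
*Under Condition 3 as well, $v_n^*$ is nonparametric efficient.*

These are Theorems 2–4 of WGSC, for every degree $m$ and for continuous, discrete or mixed times. Each of our hypotheses follows from those used in their proofs. Their printed statement of asymptotic linearity differs from what their proof uses in two places.

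First, Condition 8 is absent from the statements of their Theorems 3 and 4, although both proofs invoke it. We assume only a consequence of it.

Second, the integrand in their printed Condition 12 lacks the factor $S_0(u^-)/S_{n,k}(u)$, although the proof of their Lemma 8 applies the condition with this factor present. We include the factor, as do Westling et al. (2021).

Appendix 2 shows that asymptotic linearity can fail if either correction is omitted. In the other direction, we do not need the second half of their Condition 11, concerning $\bar h_{n,k,2}$, or the second half of their Condition 12, concerning $h_{3,n,k}$.

## 4. Concluding remarks

The proof separates the roles of the assumptions. Positivity and bounded kernels control the sampling error. Bounded variation turns errors in distribution functions into errors in integrals. It does so uniformly in $f$, which is why no mixed rate condition involving $f_{n,k}$ is needed. The questions that WGSC leave open, on Condition 9 for the C-index and on inference under zero importance, are not addressed here.

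## Appendix 1

### Technical conditions

Conditions involving $k$ are required for every fold. The operators $E_0$ and $P_0$ integrate over a new observation with all estimates held fixed. Define
$$
\Gamma(f,\pi)(z_1,\dots,z_m)=\int\omega[\{f(x_1),t_1\},\dots,\{f(x_m),t_m\}]\prod_{j=1}^m\pi(z_j,dt_j),
$$
$$
b_{S,G}(t\mid x)=\int_{(0,t]}\frac{S(t\mid x)}{S(u\mid x)}\,S_0(u^-\mid x)\left\{\frac{G_0(u\mid x)}{G(u\mid x)}-1\right\}(L_0-L)(du\mid x).
$$
For a function $g$ of $m$ observations, $g_l$ denotes $g$ with its last $m-l$ arguments integrated against $P_0$.

**Condition 3.** For each score in some dense subset of $L_2^0(P_0)$, and each regular path $P_\epsilon$ through $P_0$ with that score:

(a) $V(f_\epsilon,H_\epsilon)-V(f_\epsilon,H_0)=V(f_0,H_\epsilon)-v_0+o(\epsilon)$;

(b) $\epsilon\mapsto V(f_\epsilon,H_0)$ is differentiable near $0$;

(c) $f_\epsilon\in\mathcal F$ for small $\epsilon$.

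Here the subscript $\epsilon$ stands for $P_\epsilon$. Of regularity we use only differentiability in quadratic mean.

**Condition 4.** For some finite $\eta$, with probability tending to one, $G_0(\tau\mid x)\wedge G_{n,k}(\tau\mid x)\ge1/\eta$ for almost all $x$.

**Condition 5.** We have $\|f_{n,k}-f_0\|_{\mathcal F}=o_P(1)$ and, for some survival functions $S_\infty$ and $G_\infty$,
$$
E_0\left[\sup_{u\le t\le\tau}\left|\frac{S_{n,k}(t\mid X)}{S_{n,k}(u\mid X)}-\frac{S_\infty(t\mid X)}{S_\infty(u\mid X)}\right|+\sup_{u\le\tau}\left|\frac1{G_{n,k}(u\mid X)}-\frac1{G_\infty(u\mid X)}\right|\right]=o_P(1).
$$

**Condition 6.** For almost all $x$, the interval $(0,\tau]$ is the union of a set on which the measures $L_\infty(du\mid x)$ and $L_0(du\mid x)$ agree and a set on which $G_\infty(\cdot\mid x)=G_0(\cdot\mid x)$.

**Condition 7.** For some $J_1$ and all $f$ near $f_0$, $|V(f,H_0)-v_0|\le J_1\|f-f_0\|_{\mathcal F}$.

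**Condition 8.** Both kernels are bounded, and there is a finite $J$ with the following property. Let $q(a,t)$ be obtained from either kernel by fixing all arguments except one pair $(a,t)\in\mathcal Y\times\mathcal T$. Then some nondecreasing $\mu:\mathcal T\to[0,J]$ satisfies
$$
|q(a,t')-q(a,t)|\le\mu(t')-\mu(t)\quad\text{for all }a\text{ and all }t\le t'.
$$

**Condition 9.** For some $J_2$ and all $f$ near $f_0$, $|V(f,H_0)-v_0|\le J_2\|f-f_0\|^2_{\mathcal F}$.

**Condition 10.** $\|f_{n,k}-f_0\|_{\mathcal F}=o_P(n^{-1/4})$.

**Condition 11.** $P_0\{\Gamma(f_{n,k},\pi_{n,k})_1-\Gamma(f_0,\pi_0)_1\}^2=o_P(1)$.

**Condition 12.** The quantity $\beta_{n,k}=\sup_{t\le\tau}E_0|b_{S_{n,k},G_{n,k}}(t\mid X)|$ is $o_P(n^{-1/2})$.

WGSC state Condition 5 with squares, which implies our form. They state Conditions 7 and 9 along sequences, which is equivalent to our form. Condition 6 is read as in the proof of their Lemma 3.

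The case $l=m$ of their Condition 8 bounds the sectional variation norm of $q$ uniformly, and this implies our version. To see this for real predictions, fix $a_0$. Then $q(a,t')-q(a,t)$ is $q(a_0,t')-q(a_0,t)$ plus a rectangular increment of $q$. So we may take $\mu(t)$ to be the variation of $q(a_0,\cdot)$ up to time $t$, plus the two-dimensional variation of $q$ up to time $t$. For vector predictions, sum over all sections through $a_0$ in which time varies.

## Appendix 2

### Counterexamples to the uncorrected statement

In place of $b_{S_{n,k},G_{n,k}}$, the printed Condition 12 uses
$$
h_t(x)=S_{n,k}(t\mid x)\int_{(0,t]}\left\{\frac{G_0(u\mid x)}{G_{n,k}(u\mid x)}-1\right\}(L_{n,k}-L_0)(du\mid x).
$$
In both examples, take $m=1$, $\theta=1$, $\tau=4$, $C=6$ and $f_{n,k}=f_0$. Put $\rho=n^{-1/8}$, with $n$ large, and let $1/G_{n,k}(u)=1+\rho\,1(u>1)$. The distributions $F_0$ and $F_{n,k}$ will be nonrandom and have no mass on $(0,1]$. By (3),
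$$
\pi_0(Z,\cdot)=D_T,\qquad \pi_{n,k}(Z,\cdot)=D_T+\rho\{D_T-F_{n,k}(\cdot\mid X)\}.
$$
For bounded $\omega$, Conditions 4, 10 and 11 hold as printed, and $h_{3,n,k}=0$. Moreover, $h_t=\rho S_{n,k}(t)(L_{n,k}-L_0)(t)$, and Chebyshev's inequality gives
$$
v_n^*-v_0=\rho\,E_0\int\omega\{f_0(X),t\}(F_0-F_{n,k})(dt\mid X)+O_P(n^{-1/2}). \tag{4}
$$
In each example, $S_{n,k}\to S_0$ uniformly and $S_0(4)\ge1/3$, so Condition 5 holds with the correct limits.

**Example 1 (without Condition 8).** Let $T$ be uniform on $(2,5)$ and independent of $X$, and let $F_{n,k}$ be the law of $\lceil nT\rceil/n$. Take $\omega(a,t)=1(t\in\mathbb Q,\ t\le4)$, so that Condition 9 is trivial. Both $F_{n,k}-F_0$ and $L_{n,k}-L_0$ are uniformly $O(1/n)$ on $(0,4]$, the latter being the error of a Riemann sum. Hence Condition 12 holds in both its printed and corrected forms. Yet the first term on the right of (4) is $-2\rho/3$, so $v_n^*$ is not asymptotically linear.

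**Example 2 (with Condition 12 as printed).** Let $X$ be uniform on $(2,3)$. Given $X$, let $T=X$ with probability $1/3$, and $T=5$ otherwise. Use the Brier kernel $\omega(a,t)=-\{a-1(t>4)\}^2$ with $\mathcal Y=[0,1]$ and the $L_2$ norm. Then $f_0=2/3$, and Conditions 8 and 9 hold.

Let $L_{n,k}(\cdot\mid x)$ have an atom of size $1/3-\rho$ at $x$ and one of size $\rho$ at $x+1/n$. Then $|h_t(x)|\le1(x\le t<x+1/n)$, so $\sup_tE_0|h_t(X)|\le1/n$ and the printed condition holds. However, $S_{n,k}(4)-S_0(4)=\rho/3-\rho^2$. The first term on the right of (4) is therefore $-\rho^2(1-3\rho)/9$, which has order $n^{-1/4}$.

# Supplementary Material

## S1. Proofs of theorems

Every $G$ below satisfies $G(\tau\mid x)\ge1/\eta$ for all $x$, after modification on a null set. For $G_\infty$, this follows from Conditions 4 and 5. Statements about $\omega$ and $V_1$ apply equally to $\theta$ and $V_2$, since $\theta$ is a kernel that ignores the predictions.

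### S1.1. The contribution of one observation

For $t\le\tau$, put $R_t(u)=S(t\vee u)/S(u)$, the mass that $F^u$ places beyond $t$.

**Lemma 1.** *Identity (3) holds, so $\pi_{S,G}(z,\cdot)$ has mass one and norm at most $2\eta$. For any second pair $(S',G')$,*
$$
|\pi_{S,G}(z,t)-\pi_{S',G'}(z,t)|\le2\eta\sup_{u\le t}|R_t(u)-R_t'(u)|+2\sup_{u\le\tau}\left|\frac1{G(u)}-\frac1{G'(u)}\right|.
$$

*Proof.* The function $R_t$ is nondecreasing and right-continuous, takes values in $[0,1]$, and satisfies
$$
R_t(du)=1(u\le t)R_t(u)L(du).
$$
If $S(t)>0$, this follows from $d(1/S)=dL/S$. If $S(t)=0$, both sides are the unit mass at the first zero of $S$. Hence, with $w=1/G$, definition (2) reads
$$
1-\pi_{S,G}(z,t)=R_t(0)-\delta\,1(y\le t)\,w(y)R_t(y)+\int_{(0,y]}w\,dR_t. \tag{S1}
$$
Since $w(u)=1+\nu([0,u))$, Fubini's theorem gives
$$
\int_{(0,y]}w\,dR_t=w(y)R_t(y)-R_t(0)-\int_{[0,y)}R_t\,d\nu.
$$
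As $R_t(y)=1$ when $y>t$, we obtain
$$
1-\pi_{S,G}(z,t)=w(y)\{\delta\,1(y>t)+(1-\delta)R_t(y)\}-\int_{[0,y)}R_t\,d\nu. \tag{S2}
$$
This is the mass beyond $t$ of the right side of (3), whose total mass is $w(y)-\nu([0,y))=1$. Thus (3) holds. For the inequality, change $S$ in (S2) and then change $G$ in (S1). ∎

**Lemma 2.** *(a) For all $P$ and $G$, $E_P\{\pi_{S_P,G}(Z,t)\mid X\}=F_P(t\mid X)$.*

*(b) For all $S$ and $G$, $E_0\{\pi_{S,G}(Z,t)\mid X\}=F_0(t\mid X)+b_{S,G}(t\mid X)$.*

*Proof.* Taking expectations in (2) and using (1),
$$
E_P\{\pi_{S,G}(Z,t)\mid x\}=F(t)+\int_{(0,t]}R_t(u)\,\frac{P(Y\ge u\mid x)}{G(u)}\,(L_P-L)(du). \tag{S3}
$$
The integrals against $L_P$ and $L$ are each at most $\eta$, so their difference is well defined. Setting $S=S_P$ gives (a).

Next apply (S3) to the uncensored observation $(X,T,1)$, with $G\equiv1$. Then (3) reduces to $D_T$, and we obtain Duhamel's equation
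$$
F_0(t)=F(t)+\int_{(0,t]}R_t(u)S_0(u^-)(L_0-L)(du).
$$
Subtracting this from (S3) at $P=P_0$ gives (b). ∎

### S1.2. Kernels of degree $m$

Call a family $\pi(z,\cdot)$ *admissible* if each member has mass one and norm at most $2\eta$. The kernel $\Gamma(f,\pi)$ is then symmetric and bounded by $B=(2\eta)^m\sup|\omega|$. The conditional mean $\bar\pi=E_P(\pi\mid X)$ is also admissible. Since $\omega$ depends on $z_j$ only through $x_j$, Fubini's theorem gives
$$
P^m\Gamma(f,\pi)=P^m\Gamma(f,\bar\pi),\quad\text{which equals }V_1(f,H_P)\text{ if }\bar\pi=F_P. \tag{S4}
$$
Write $g^0=\Gamma(f_0,\pi_0)$. The same argument in $m-1$ coordinates, together with Lemma 2(a), shows that $\phi_{\omega,0}=m(g^0_1-P_0g^0_1)$.

**Lemma 3.** *Under Condition 8, for every $f$ and all admissible $\pi$ and $\pi'$,*
$$
P_0^m|\Gamma(f,\pi)-\Gamma(f,\pi')|\le mJ(2\eta)^{m-1}d,\qquad d=\sup_{t\le\tau}E_0|\pi(Z,t)-\pi'(Z,t)|.
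$$

*Proof.* Let $q$ and $\mu$ be as in Condition 8. For each $a$, we can write $q(a,\cdot)=\lambda_a\circ\mu$, where $\lambda_a$ is 1-Lipschitz on the range of $\mu$. Extend it to a 1-Lipschitz function on $[0,J]$. The measure $\alpha_z=(\pi-\pi')(z,\cdot)$ has mass zero, so
$$
\left|\int q(a,t)\,\alpha_z(dt)\right|=\left|\int_0^J\lambda_a'(r)\,\alpha_z(\{\mu\le r\})\,dr\right|\le\int_0^J|\alpha_z(\{\mu\le r\})|\,dr.
$$
The last expression does not involve $a$. Each set $\{\mu\le r\}$ is $\emptyset$, $\mathcal T$, $(0,t]$ or $(0,t)$. Thus $E_0|\alpha_Z(\{\mu\le r\})|\le d$, by bounded convergence in the last case, and
$$
E_0\left|\int q\{f(X),t\}\,\alpha_Z(dt)\right|\le Jd.
$$
Now replace $\pi$ by $\pi'$ in $\Gamma$ one coordinate at a time. At each of the $m$ steps, apply this bound with the other coordinates fixed, and integrate those against measures of norm at most $2\eta$. ∎

The last lemma is classical (von Mises, 1947).

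**Lemma 4.** *Let $g$ be symmetric with $|g|\le B$. For every probability measure $P$,*
$$
P^mg=P_0^mg+m(P-P_0)g_1+\operatorname{Rem}(P),
$$
*where $|\operatorname{Rem}(P)|\le\kappa B\|P-P_0\|^2$ and $\kappa$ depends only on $m$. If $\mathbb P_N$ is the empirical measure of $N$ independent draws from $P_0$, then $E|\operatorname{Rem}(\mathbb P_N)|\le\kappa B/N$.*

*Proof.* The binomial theorem gives $\operatorname{Rem}(P)=\sum_{l=2}^m\binom ml(P-P_0)^lg_l$, and the first bound follows. For the second, write
$$
(\mathbb P_N-P_0)^lg_l=N^{-l}\sum_{\mathbf i\in\{1,\dots,N\}^l}\xi_{\mathbf i},\qquad \xi_{\mathbf i}=\int g_l\prod_{j=1}^l(D_{Z_{i_j}}-P_0)(dz_j).
$$
Here $|\xi_{\mathbf i}|\le2^lB$, and $E(\xi_{\mathbf i}\xi_{\mathbf i'})=0$ if some index occurs exactly once in $(\mathbf i,\mathbf i')$. Every other pair uses at most $l$ distinct indices, so there are at most $l^{2l}N^l$ such pairs. The second moment of $(\mathbb P_N-P_0)^lg_l$ is therefore at most $(2l)^{2l}B^2N^{-l}$. Take square roots and sum over $l\ge2$. ∎

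### S1.3. Efficiency

**Proof of Theorem 1.** Take a path as in Condition 3, with score $h$. Differentiability in quadratic mean and the Cauchy–Schwarz inequality give $\|P_\epsilon-P_0-\epsilon hP_0\|=o(\epsilon)$.

Pair the perturbed event distribution with the unperturbed censoring distribution, by setting $\pi_\epsilon=\pi_{S_\epsilon,G_0}$ and $g^\epsilon=\Gamma(f_0,\pi_\epsilon)$. By the two parts of Lemma 2, $\pi_\epsilon$ is unbiased under both distributions:
$$
E_\epsilon(\pi_\epsilon\mid X)=F_\epsilon,\qquad E_0(\pi_\epsilon\mid X)=F_0. \tag{S5}
$$
Since $|g^\epsilon|\le B$, identity (S4) and Lemma 4 give
$$
V_1(f_0,H_\epsilon)-v_{0,1}=(P_\epsilon^m-P_0^m)g^\epsilon=\epsilon\,mP_0(hg_1^\epsilon)+o(\epsilon). \tag{S6}
$$

We claim that $P_0(hg_1^\epsilon)\to P_0(hg_1^0)$. By (S5),
$$
H_\epsilon-H_0=\int D_x\otimes\pi_\epsilon(z,\cdot)\,(P_\epsilon-P_0)(dz),
$$
and therefore
$$
E_0\|F_\epsilon(\cdot\mid X)-F_0(\cdot\mid X)\|\le\|H_\epsilon-H_0\|+\|Q_\epsilon-Q_0\|\le(2\eta+1)\|P_\epsilon-P_0\|\to0.
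$$
Any sequence $\epsilon\to0$ thus has a subsequence along which $F_\epsilon\to F_0$ in total variation for almost every $x$. Along it, $F_\epsilon^c\to F_0^c$ whenever $S_0(c\mid x)>0$. Only values $c<T$ contribute to (3), and almost surely $S_0(c\mid X)>0$ for all of them. By dominated convergence, $\|\pi_\epsilon(Z,\cdot)-\pi_0(Z,\cdot)\|\to0$ almost surely. Hence $g^\epsilon\to g^0$ boundedly and $P_0^m$-almost everywhere, which proves the claim.

By (S6), $V_1(f_0,H_\epsilon)$ has derivative $P_0(h\phi_{\omega,0})$ at zero. Likewise $V_2(H_\epsilon)$ has derivative $P_0(h\phi_{\theta,0})$, so their ratio has derivative $P_0(h\phi_0)$.

The last step is that of Williamson et al. (2023). By Condition 3(b) and (c), $V(f_\epsilon,H_0)$ is differentiable and maximal at $\epsilon=0$, so it equals $v_0+o(\epsilon)$. Condition 3(a) now gives
$$
V(f_\epsilon,H_\epsilon)=V(f_0,H_\epsilon)+o(\epsilon)=v_0+\epsilon P_0(h\phi_0)+o(\epsilon).
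$$
The function $\phi_0$ is bounded and centered, and the scores are dense in $L_2^0(P_0)$. It is therefore the efficient influence function. ∎

### S1.4. Asymptotic analysis of the estimator

Fix $k$, and condition on the fold assignment and the data outside fold $k$. These determine the event in Condition 4, and we work on that event. The kernel $g=\Gamma(f_{n,k},\pi_{n,k})$ is then fixed and bounded by $B$. By the definition of $H^*_{n,k}$,
$$
V_1(f_{n,k},H^*_{n,k})=\mathbb P_{n,k}^m\,g.
$$
Apply Lemma 3 to $E_0(\pi_{n,k}\mid X)$ and $F_0$. By Lemma 2(b), their distance $d$ is $\beta_{n,k}$, so (S4) gives
$$
|P_0^mg-V_1(f_{n,k},H_0)|\le mJ(2\eta)^{m-1}\beta_{n,k}.
$$
Lemma 4 now yields, under Conditions 4 and 8 alone,
$$
V_1(f_{n,k},H^*_{n,k})=V_1(f_{n,k},H_0)+m(\mathbb P_{n,k}-P_0)g_1+O_P(\beta_{n,k}+n^{-1}). \tag{S7}
$$
The constants in these bounds are nonrandom, so (S7) also holds unconditionally. In addition, Lemma 1 and Condition 5 give
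$$
d_{n,k}:=\sup_{t\le\tau}E_0|\pi_{n,k}(Z,t)-\pi_{S_\infty,G_\infty}(Z,t)|=o_P(1). \tag{S8}
$$

**Proof of Theorem 2.** Condition 6 makes $b_{S_\infty,G_\infty}$ vanish. Lemma 2(b) and Jensen's inequality then give $\beta_{n,k}\le d_{n,k}=o_P(1)$. The first term on the right of (S7) tends to $v_{0,1}$ by Conditions 5 and 7. The second is $O_P(n^{-1/2})$ by Chebyshev's inequality. In the same way $V_2(H^*_{n,k})\to v_{0,2}\ne0$ in probability, and the result follows. ∎

**Proof of Theorem 3.** The first term on the right of (S7) is $v_{0,1}+o_P(n^{-1/2})$ by Conditions 9 and 10. The last is $o_P(n^{-1/2})$ by Condition 12. For the middle term, $(\mathbb P_{n,k}-P_0)(g_1-g_1^0)$ has conditional mean zero and conditional variance at most
$$
n_k^{-1}P_0(g_1-g_1^0)^2=o_P(n^{-1}),
$$
by Condition 11. It is thus $o_P(n^{-1/2})$ by the conditional Chebyshev inequality, and
$$
V_1(f_{n,k},H^*_{n,k})=v_{0,1}+\mathbb P_{n,k}\phi_{\omega,0}+o_P(n^{-1/2}).
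$$
For the kernel $\theta$, which does not involve $f$, the analogue of Condition 11 is automatic. Indeed, Lemma 3 and (S8) give
$$
P_0(g_1-g_1^0)^2\le2B\,P_0^m|g-g^0|=O(d_{n,k})=o_P(1).
$$
Hence also $V_2(H^*_{n,k})=v_{0,2}+\mathbb P_{n,k}\phi_{\theta,0}+o_P(n^{-1/2})$.

For any bounded centered $\phi$,
$$
\frac1K\sum_k\mathbb P_{n,k}\phi-\mathbb P_n\phi=\sum_k\left(\frac1K-\frac{n_k}n\right)\mathbb P_{n,k}\phi=o_P(n^{-1/2}).
$$
Averaging the two expansions over the folds and dividing, we conclude that
$$
v_n^*-v_0=\frac{\mathbb P_n(\phi_{\omega,0}-v_0\phi_{\theta,0})+o_P(n^{-1/2})}{v_{0,2}+o_P(1)}=\mathbb P_n\phi_0+o_P(n^{-1/2}).
$$
Under Condition 3, Theorem 1 identifies $\phi_0$ as the efficient influence function, so $v_n^*$ is nonparametric efficient. ∎
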